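# The Price of Likelihood Equivalence for Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely a likelihood-equivalent score for Bayesian networks can follow arbitrary local assessments. The assumptions of Heckerman and Geiger allow only one effective sample size for discrete variables. We show that their formula for the marginal likelihood is far less restrictive. Given any local priors whatever, we construct one prior for the complete structure such that the formula reproduces every local marginal likelihood from below, up to a factor that depends on neither the data nor the priors. For nodes with $k$ parents among $n$ variables, the best possible factor is exactly $\binom nk$. For scores that treat all variables alike, such as K2, a factor $44(k+1)^2$ suffices for every $n$, and no method for this class can beat $(k+1)^2$. In contrast, every Dirichlet prior falls short of K2 by a factor doubly exponential in $k$.

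## 1 Introduction

Let $X_1,\ldots,X_n$ be discrete variables, indexed by $V=\{1,\ldots,n\}$, and let $D$ be a complete data set of $m$ cases. We regard $D$ as a matrix with one column per variable and write $D^A$ for the columns in $A\subseteq V$. A structure $S$ is a directed acyclic graph on $V$, with parent sets $\mathrm{Pa}_i$. Two structures are *equivalent* if they encode the same conditional independencies.

Suppose that a person assesses a prior for the conditional distribution of each $X_i$ given each possible parent set $P$. With independent parameters, the marginal likelihood of $S$ is a product of local terms,

$$p(D\mid S)=\prod_{i=1}^n p_{i|\mathrm{Pa}_i}(D^i\mid D^{\mathrm{Pa}_i}). \tag{1}$$

In general, this score differs between equivalent structures. Heckerman and Geiger (1995) require that it does not, a property called *likelihood equivalence*. They derive the formula

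$$q(D\mid S)=\prod_{i=1}^n\frac{Q(D^{\mathrm{Pa}_i\cup i})}{Q(D^{\mathrm{Pa}_i})}, \tag{2}$$

where $Q$ is the marginal likelihood of a complete structure. Together with global and local parameter independence, their requirement forces a Dirichlet prior (Geiger and Heckerman, 1997). The Gaussian case is similarly rigid (Geiger and Heckerman, 2002). As they point out in their closing discussion, a person who knows more about one part of a domain than another then cannot express that knowledge.

Several remedies have been proposed, and each gives up a feature of Equation 2. Heckerman et al. (1994) suggest scoring one representative of each equivalence class. Massam and Wesołowski (2016) gain hyperparameters by restricting the directions of arcs. Kayaalp and Cooper (2002) give up modularity. Suzuki (2017) and Silander et al. (2018) keep the quotient form, but their terms are not the marginals of one distribution, so their scores need not sum to one over data sets.

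In this paper, we keep Equation 2 intact and ask how well it can follow an arbitrary score of the form (1). We measure this by the worst ratio, over all data sets, of an assessed local term to the corresponding quotient in (2). For a node with $k$ parents, the infimum of the ratios that can be guaranteed is as follows.

| Class of assessed scores | Optimal factor | Theorems |
|---|---|---|
| Arbitrary local priors | $\binom nk$ | 3, 5 |
| Uniform prior network, effective sample size depending on the parent set | between $\binom{n-1}k$ and $\binom nk$ | 3, 6 |
| Symmetric scores, uniformly in $n$ | between $(k+1)^2$ and $44(k+1)^2$ | 8, 9 |

The lower bounds apply to every modular, normalized, likelihood-equivalent score, Bayesian or not. We know of no earlier upper or lower bounds of this kind.

Our constructions use stationary distributions of Markov chains. This device reconciles inconsistent conditional distributions in dependency networks (Heckerman et al., 2000), and it underlies the reduction from swap regret to external regret (Blum and Mansour, 2007). Here, the chain acts on whole data sets or on parameters.

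## 2 Examples

Fix a node $i$ and a parent set $P$. Let $j$ range over the configurations of $P$ and $u$ over the values of $X_i$. Let $N_{ju}$ be the corresponding count in $D$. Independent Dirichlet priors with hyperparameters $\alpha_{ju}>0$ give

$$p_{i|P}(D^i\mid D^P)=\prod_j\frac{\Gamma(\alpha_j)}{\Gamma(\alpha_j+N_j)}\prod_u\frac{\Gamma(\alpha_{ju}+N_{ju})}{\Gamma(\alpha_{ju})},$$

where $\alpha_j=\sum_u\alpha_{ju}$ and $N_j=\sum_uN_{ju}$. When the hyperparameters are chosen freely for each pair $(i,P)$, we speak of a *BD score*.

The *BDe scores* of Heckerman and Geiger have $\alpha_{ju}=\alpha\,p_0(j,u)$, for one effective sample size $\alpha$ and one distribution $p_0$, which is given by a prior network. *BDeu* is the case of uniform $p_0$. The *K2 score* has $\alpha_{ju}=1$ throughout (Cooper and Herskovits, 1992). A non-Bayesian example is *fNML*, whose local term is the maximized conditional likelihood normalized over $D^i$ (Silander et al., 2008).

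Even K2 is far from every BDe score.

**Theorem 1.** *Let the variables be binary, let $k<n$, and let $m=2^{k+1}$. For every BDe score, there are a node, a parent set of size at most $k$, and a data set of $m$ cases for which the local BDe term is at most $(m+1)(13/14)^m$ times the local K2 term.*

**Proof:** First suppose $\alpha\le m/6$. Take $k$ parents, and data in which each configuration of the node and its parents occurs once. Configuration $j$ contributes $\alpha_{j0}\alpha_{j1}/(\alpha_j(\alpha_j+1))\le\alpha_j/4$ to BDe and $1/6$ to K2. The $m/2$ numbers $\alpha_j$ sum to $\alpha$. By the inequality of arithmetic and geometric means, the ratio is at most $(3\alpha/m)^{m/2}\le 2^{-m/2}$.

Now suppose $\alpha>m/6$. Take no parents, and a constant column whose value has prior probability at most $1/2$. The K2 term is $1/(m+1)$. The BDe term is at most $\prod_{l<m}(\alpha/2+l)/(\alpha+l)\le(13/14)^m$. $\square$

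## 3 Assumptions

Fix $m$. We require two properties of the score $q$ that will replace the assessed score.

**Assumption 1 (Modularity and Normalization).** *For every structure, $q(D\mid S)=\prod_i q_{i|\mathrm{Pa}_i}(D^i\mid D^{\mathrm{Pa}_i})$. Each $q_{i|P}(\cdot\mid D^P)$ is a strictly positive probability distribution that does not otherwise depend on $S$.*

**Assumption 2 (Likelihood Equivalence).** *If $S_1$ and $S_2$ are equivalent, then $q(D\mid S_1)=q(D\mid S_2)$ for all $D$.*

We call such a score *admissible*. The assessed score $p$ need only satisfy Assumption 1. The following observation is a variant of Theorem 5 of Heckerman and Geiger (1995).

**Theorem 2.** *A score is admissible if and only if $q_{i|P}(D^i\mid D^P)=Q(D^{P\cup i})/Q(D^P)$ for some strictly positive distribution $Q$ on data sets.*

**Proof:** Given an admissible score, let $Q$ be its common value on the complete structures. Choose a complete structure whose ordering begins with $P$ and continues with $i$. Summing out the later columns gives the formula.

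For the converse, recall that an arc $i\to j$ is *covered* if $\mathrm{Pa}_j=\mathrm{Pa}_i\cup i$. Any two equivalent structures are joined by a sequence of reversals of covered arcs (Chickering, 1995). With $P=\mathrm{Pa}_i$, the two factors affected by such a reversal have product $Q(D^{P\cup\{i,j\}})/Q(D^P)$ both before and after it. $\square$

Let $w(P)\ge0$ be weights on the proper subsets of $V$. We say that $q$ *dominates $p$ with weights $w$* if

$$q_{i|P}(D^i\mid D^P)\ \ge\ w(P)\,p_{i|P}(D^i\mid D^P)\qquad\text{for all $P$, all $i\notin P$, and all $D$.} \tag{3}$$

For admissible $q$, this condition is linear in $Q$:

$$Q(D^{P\cup i})\ \ge\ w(P)\,Q(D^P)\,p_{i|P}(D^i\mid D^P). \tag{4}$$

Domination gives $q(D\mid S)/p(D\mid S)\ge\prod_iw(\mathrm{Pa}_i)$ for all $D$. Normalization supplies a bound in the other direction. If $D$ is drawn from $p(\cdot\mid S)$, then this ratio has mean one, so it exceeds $t$ with probability at most $1/t$.

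## 4 The Construction of Scores and Parameter Priors

Any weights that satisfy Kraft's inequality strictly can be achieved. We assign the slack to the empty set, and so assume in this section that

$$\sum_Pw(P)=1,\qquad w(\emptyset)>0. \tag{5}$$

**Theorem 3.** *Given (5) and any score $p$ that satisfies Assumption 1, some admissible score dominates $p$ with weights $w$.*

**Proof:** Consider the following Markov chain on data sets. Choose $P$ with probability $w(P)$ and keep the columns $D^P$. Redraw every other column $D^i$ independently from $p_{i|P}(\cdot\mid D^P)$.

Because $w(\emptyset)>0$, all transition probabilities are positive. The chain therefore has a unique stationary distribution $Q$, which is positive and satisfies

$$Q(D)=\sum_Pw(P)\,Q(D^P)\prod_{j\notin P}p_{j|P}(D^j\mid D^P).$$

Retain one term of this sum, and sum out the columns outside $P\cup i$. The result is Inequality 4. $\square$

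The distribution just constructed gives positive weight to models with conditional independencies, which is undesirable for model selection. The proof uses only the separate distributions of the redrawn columns, however, so we may couple them as we like. The next theorem uses this freedom to obtain a prior with a density.

Let $\theta$ denote a strictly positive joint distribution of the variables, with marginals $\theta_A$ and conditional tables $\theta_{i|P}$.

**Theorem 4.** *Assume (5). Let $\pi_{i|P}$ be the local prior densities of any BD score $p$. There is a prior $\Pi$ for $\theta$, not depending on $m$, with the following properties.*

1. *Every $\theta_A$ has a continuous, strictly positive density. The conditional density of $\theta_{i|P}$ given $\theta_P$ satisfies*
$$g_{i|P}(\theta_{i|P}\mid\theta_P)\ \ge\ w(P)\,\pi_{i|P}(\theta_{i|P}). \tag{6}$$
2. *Let $Q$ be the marginal likelihood under $\Pi$. For every $m$, the score (2) dominates $p$ with weights $w$. If the empirical distribution converges to a strictly positive limit, then*
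$$\log q(D\mid S)=\max_{\theta_S}\log p(D\mid\theta_S,S)-\tfrac12d_S\log m+O(1),$$
*where $\theta_S$ is the parameter of $S$ and $d_S$ is its dimension.*
3. *For each structure $S$, the product $\prod_ig_{i|\mathrm{Pa}_i}(\theta_{i|\mathrm{Pa}_i}\mid\theta_{\mathrm{Pa}_i})$ is a proper prior density, where $\theta_{\mathrm{Pa}_i}$ is computed from $\theta_S$. Equivalent structures induce the same prior on joint distributions.*

**Proof:** For each $P$, define a density $\rho_P$ for the table $\theta_{V\setminus P|P}$ in two steps. First, draw the tables $\theta_{i|P}$, $i\notin P$, independently from the $\pi_{i|P}$. Then, for each configuration of $P$, draw the joint distribution of the remaining variables uniformly from the polytope of distributions having those one-variable marginals. Thus $\rho_P$ is proportional to $\prod_i\pi_{i|P}$ divided by the product of the volumes of these polytopes. (A point has volume one.)

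For a measure $F$ on joint distributions, let $F_P$ be its image under $\theta\mapsto\theta_P$. Define

$$TF=\sum_{P\ne\emptyset}w(P)\,F_P\otimes\rho_P,\qquad \Pi=w(\emptyset)\sum_{t\ge0}T^t\rho_\emptyset . \tag{7}$$

The operator $T$ multiplies total mass by $1-w(\emptyset)$. Hence $\Pi$ is a probability measure, and $\Pi=\sum_Pw(P)\,\Pi_P\otimes\rho_P$. Retaining one term and marginalizing, we obtain

$$\Pi_{P\cup i}\ \ge\ w(P)\,\Pi_P\otimes\pi_{i|P}. \tag{8}$$

Next we establish regularity. Say that a positive function $f$ on a product of open simplices has *order $L$* if $f(\theta')\ge\lambda^Lf(\theta)$ whenever $0<\lambda\le1$ and all coordinate ratios $\theta'_x/\theta_x$ lie in $[\lambda,1/\lambda]$. Such a function is continuous. Reciprocals and mixtures preserve the order, and orders add under multiplication. Dirichlet densities have finite order.

The volume of the polytope also has finite order as a function of the vector $u$ of marginals. Indeed, if $u'\ge\lambda u$ coordinatewise, then $u'=\lambda u+(1-\lambda)u''$ for another vector of marginals $u''$. The polytope for $u'$ therefore contains a translate of $\lambda$ times the polytope for $u$. It follows that all $\rho_P$ have a common finite order $L_0$.

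If $F$ has a density $f$ of order $L$, then $F_P$ has density

$$f_P(\theta_P)=J_P(\theta_P)\int f(\theta_P\kappa)\,d\kappa. \tag{9}$$

Here $\kappa$ ranges over the conditional tables, and the Jacobian $J_P$ is a monomial. The integral has order $L$ as a function of $\theta_P$. The measure $F_P\otimes\rho_P$ has density $f_P\rho_P/J_P$. When the coordinates of $\theta$ change by ratios in $[\lambda,1/\lambda]$, so do those of $\theta_P$, and those of $\kappa$ change by ratios in $[\lambda^2,1/\lambda^2]$. Thus $TF$ has a density of order $L+2L_0$. By induction, $T^t\rho_\emptyset$ and all its marginals have densities of order $O(t+1)$.

A density of order $L\ge1$ on a $d$-dimensional simplex is at least $f(\theta)/e$ on a neighborhood of $\theta$ of volume $cL^{-d}$. The constant $c>0$ is uniform for $\theta$ in a compact subset of the interior. Consequently, on such a set, the density of each marginal of $T^t\rho_\emptyset$ is

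$$O\big((t+1)^d\,(1-w(\emptyset))^t\big).$$

The series (7) and all its marginals therefore converge locally uniformly to continuous positive densities. By Equation 9 and Tonelli's theorem, these densities are consistent under marginalization at every point. In particular, $g_{i|P}(\cdot\mid\theta_P)$ integrates to one for every $\theta_P$. Inequality 8 now gives Part 1.

Integrating the likelihood of $D^{P\cup i}$ against (8) gives (4). Laplace's approximation applies to each $Q(D^A)$, because the density of $\theta_A$ is continuous and positive. Taking quotients gives Part 2.

For Part 3, note that $\theta_{\mathrm{Pa}_i}$ depends only on the parameters of nodes that precede $i$. Integrating in reverse topological order shows that the prior is proper. Now let $i\to j$ be covered, with $P=\mathrm{Pa}_i$, and choose a topological order in which $j$ immediately follows $i$. Given the earlier parameters, the table $\theta_{\{i,j\}|P}$ has the conditional distribution that $\Pi$ assigns to it given $\theta_P$. This is true for either direction of the arc. Each later factor depends on the earlier parameters only through the joint distribution that they define. Hence the reversal leaves the induced prior unchanged, and Chickering's theorem completes the proof. $\square$

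## 5 From Sufficiency to Necessity

We now show that Kraft's inequality is needed. The arguments rest on one consequence of (4). If an event $E$ depends only on $D^{P\cup i}$, and $p_{i|P}(E\mid D^P)\ge1-\epsilon$ for every $D^P$, then

$$Q(E)\ \ge\ (1-\epsilon)\,w(P). \tag{10}$$

Because (6) implies (4), the restrictions on $w$ that follow also apply to priors.

**Theorem 5.** *Let $w$ be supported on sets with $l\le|P|\le k<n$, and fix $m\ge1$. Suppose that, for all finite state spaces, every BD score is dominated with weights $w$ by some admissible score. Then*

$$\sum_Pw(P)\ \le\ 1+\sum_{j=l}^{k-1}\frac1{n-j}.$$

*In particular, weights on sets of a single size must satisfy $\sum_Pw(P)\le1$.*

**Proof:** Let a value of $X_i$ consist of a *label*, which is a subset of $V$, and one bit for each directed cycle through $i$ in the complete directed graph on $V$. We include cycles of length two. Let $E_{i,P}$ be the event that the first case satisfies two conditions.

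- The label of $X_i$ is $P$.
- For each cycle $C$ on which the predecessor $j$ of $i$ belongs to $P$, the $C$-bits of $X_i$ and $X_j$ differ if $i$ is the least vertex of $C$, and agree otherwise.

For every configuration of $P$, some value of $X_i$ meets both conditions. Choose Dirichlet priors whose means give that value probability at least $1-\epsilon$. Then (10) applies to $E_{i,P}$.

Fix any data set, and give node $i$ the parent set $P$ whenever $E_{i,P}$ occurs. The labels ensure that each node receives at most one parent set. The resulting graph is acyclic, because a bit cannot change exactly once around a cycle.

In a topological order, the node with $j$ predecessors has at most $j$ parents. Summing over $l\le|P|\le k$ and $i\notin P$, we get

$$\sum_{P,\,i}\frac{\mathbf 1[E_{i,P}]}{n-|P|}\ \le\ \sum_{j=l}^{n-1}\frac1{n-\min(j,k)}\ =\ 1+\sum_{j=l}^{k-1}\frac1{n-j}.$$

By (10), the expectation of the left side under $Q$ is at least $(1-\epsilon)\sum_Pw(P)$. Now let $\epsilon\to0$. $\square$

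Theorems 3 and 5 show that the supremum of the constant weights achievable on parent sets of size $k$ is exactly $1/\binom nk$.

The priors in this proof use large state spaces and have conflicting means. For $k$ small compared with $n$, nearly the same bound holds for a person who has one prior network for binary variables and varies only in confidence.

**Theorem 6.** *Let the variables be binary, and suppose that $\sum_{P\not\ni i}w(P)>1$ for some $i$. There are effective sample sizes $\alpha_P$ with the following property. Let $p$ use the BDeu term with effective sample size $\alpha_P$ whenever the parent set is $P$. Then, for all large $m$, no admissible score dominates $p$ with weights $w$.*

**Proof:** Number the parent sets by distinct integers $\ell(P)\ge1$, and let $0<\eta<1$. Put $a=\eta^{-4\ell(P)}$ and $\alpha_P=2^{|P|+1}a$. The probabilities $\theta_j$ that $X_i=1$ given the configurations $j$ of $P$ are then independent $\mathrm{Beta}(a,a)$ variables.

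Let $Z$ be the frequency of ones in $D^i$, minus $1/2$. The events

$$B_P=\{\eta a^{-1/2}<|Z|\le\eta^{-1}a^{-1/2}\}=\{\eta^{2\ell(P)+1}<|Z|\le\eta^{2\ell(P)-1}\}$$

are disjoint. Fix $D^P$, and let $Z_0=\sum_j(N_j/m)(\theta_j-1/2)$. Under $p_{i|P}$, we have

$$E(Z-Z_0)^2\le\frac1{4m},\qquad EZ^2\le\frac1{8a}+\frac1{4m}.$$

The density of $\theta_j$ is at most $2\sqrt a$, and some $N_j/m$ is at least $2^{-n}$. Hence the density of $Z_0$ is at most $2^{n+1}\sqrt a$. If $|Z|\le\eta a^{-1/2}$, then $|Z_0|\le2\eta a^{-1/2}$ or $|Z-Z_0|>\eta a^{-1/2}$. For $m\ge a$, Chebyshev's inequality therefore gives

$$1-p_{i|P}(B_P\mid D^P)\ \le\ 2^{n+3}\eta+\frac a{4m\eta^2}+\eta^2 .$$

This bound is uniform in $D^P$. Choosing first $\eta$ small and then $m$ large, we make it less than any given $\epsilon$ for all $P$. Disjointness and (10) yield $1\ge(1-\epsilon)\sum_{P\not\ni i}w(P)$, which is false for small $\epsilon$. $\square$

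One might hope that losses at some nodes are offset by gains at others. Fix $k\ge1$, and let $N=\binom nk$. There are $N(1+O(1/n))$ sets of size at most $k$. With uniform weights on these sets, Theorem 4 gives

$$p(D\mid S)/q(D\mid S)=O(N^n)$$

for every structure with at most $k$ parents per node. The next theorem shows that this bound is sharp up to a polynomial factor in $n$.

**Theorem 7.** *Let the variables be binary, let $1\le k<n$, and let $m=2nN^2$. There is a BD score $p$ with the following property. For every admissible score $q$ that is invariant under reordering the cases, there are a structure $S$ with at most $k$ parents per node and a data set $D$ such that*

$$\frac{p(D\mid S)}{q(D\mid S)}\ \ge\ \frac{N^{\,n-k}}{4e^k\,(m+1)^{2^k}}.$$

**Proof:** For $|P|\ne k$, use BDeu with effective sample size $2^k$. Assign to the sets of size $k$ the distinct numbers $t_P=(\ell-1/2)/N$, $\ell=1,\ldots,N$. For such a parent set, use the prior $\mathrm{Beta}(mt_P,m(1-t_P))$ in every configuration.

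Let $B_P$ be the set of columns whose frequency of ones differs from $t_P$ by less than $1/(2N)$. These sets are disjoint. Given $D^P$, the frequency has mean $t_P$ and variance at most $1/(2m)$, so that $p_{i|P}(B_P\mid D^P)\ge1-1/n$.

By disjointness, $\sum_P\sum_{i\notin P}Q(D^i\in B_P)\le n$. Hence there are $P$ and $D^P$ with

$$\sum_{i\notin P}q_{i|P}(B_P\mid D^P)\le n/N.$$

For each $i\notin P$, choose $D^i\in B_P$ to minimize $q_{i|P}/p_{i|P}$. By the inequality of arithmetic and geometric means, the product of these $n-k$ ratios is at most

$$\left(\frac{n}{(n-k)(1-1/n)N}\right)^{n-k}\le\ 4e^kN^{-(n-k)}.$$

Let $S$ be complete on $P$, and give every other node the parent set $P$. The nodes in $P$ contribute $Q(D^P)$ to $q$. They contribute to $p$ the marginal likelihood of the uniform Dirichlet prior on $2^k$ cells, which makes all tables of counts equally probable. Both contributions are invariant under reordering the cases. Their ratio is therefore at most the number of tables, which is at most $(m+1)^{2^k}$. $\square$

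## 6 Scores That Treat All Variables Alike

The preceding lower bounds use a different assessment for each parent set. Suppose now that the variables share a state space, and let $\mathcal Y$ be the set of possible columns. We call $p$ *symmetric* if $p_{i|P}(y\mid D^P)$ depends only on $y$ and on the set of columns that occur in $D^P$. We then write $p(y\mid x)$ for any list $x$ of these columns.

K2 and fNML are symmetric, because they see the parents only through the partition of the cases that the parents induce. For such scores, the dependence on $n$ disappears.

**Theorem 8.** *For every $n$ and $m$, every symmetric score is dominated by an admissible score with weights*

$$w(P)=\frac1{44\,(|P|+1)^2}.$$

**Proof:** Consider the following Markov chain on finite lists of columns. With probability $1/2$, append to the current list $x$ a column drawn from $p(\cdot\mid x)$. Otherwise, delete the last entry, if there is one. In either case, shuffle the list uniformly.

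The length of the list is a simple random walk on the nonnegative integers that holds at zero with probability $1/2$. This walk is recurrent, and its invariant measure is constant. Let $\mu(x)$ be the expected number of visits to $x$ in one excursion from the empty list, counting the starting point but not the return. Then $\mu$ is invariant, and its restriction $\mu_K$ to $\mathcal Y^K$ is an exchangeable probability distribution. Invariance gives

$$\mu_{K+1}(x,y)\ \ge\ \frac{\mu_K(x)\,p(y\mid x)}{2(K+1)},\qquad \sum_y\mu_{K+1}(x,y)\ \le\ 2\mu_K(x). \tag{11}$$

Thus the marginal $\mu_K^{(j)}$ of $\mu_K$ on $j$ entries is at most $2^{K-j}\mu_j$.

Define $Q$ by the following experiment.

1. Draw $K\ge1$ with probability $c\,2^{-K}/K!$, where $c=(e^{1/2}-1)^{-1}$.
2. Draw a list from $\mu_K$. Independently, draw a probability vector on its $K$ positions uniformly from the simplex.
3. Let each variable choose a position independently according to this vector, and give it the column in that position.

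Let $|P|=k\ge1$. The chosen positions determine a partition $\sigma$ of $P$, say with $j$ blocks of sizes $n_1,\ldots,n_j$. Let $G(\sigma,x)$ be the probability that the partition is $\sigma$ and that its blocks receive the columns $x\in\mathcal Y^j$. There are $K!/(K-j)!$ ways to assign positions to the blocks. The Dirichlet integral, as in the partition formula for finite mixtures (Miller and Harrison, 2018), gives

$$G(\sigma,x)=c\prod_bn_b!\sum_{K\ge j}\frac{2^{-K}(K-1)!}{(K-j)!\,(K+k-1)!}\,\mu_K^{(j)}(x).$$

The quantity $(K-1)!/(K+k-1)!$ decreases in $K$, and $\sum_{K\ge j}1/(K-j)!=e$. Therefore

$$G(\sigma,x)\ \le\ e\,c\prod_bn_b!\;\frac{2^{-j}(j-1)!}{(j+k-1)!}\,\mu_j(x).$$

For $i\notin P$, let $\sigma^+$ be $\sigma$ with the additional block $\{i\}$. Apply the same formula to $\sigma^+$, retain the term $K=j+1$, and use (11):

$$G(\sigma^+,(x,y))\ \ge\ c\prod_bn_b!\;\frac{2^{-j-1}\,j!}{(j+k+1)!}\cdot\frac{\mu_j(x)\,p(y\mid x)}{2(j+1)}.$$

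Combining the two bounds, we have

$$G(\sigma^+,(x,y))\ \ge\ \frac{G(\sigma,x)\,p(y\mid x)}{4e\,(1+1/j)(j+k)(j+k+1)}.$$

The function $(1+1/j)(j+k)(j+k+1)$ is convex in $j$, and it is at most $4(k+1)^2$ at $j=1$ and at $j=k$. The denominator is therefore at most $16e(k+1)^2<44(k+1)^2$.

Sum over all pairs $(\sigma,x)$ that produce $D^P$. By symmetry, $p(y\mid x)=p_{i|P}(y\mid D^P)$ for each of them, and (4) follows. For $P=\emptyset$, the term $K=1$ alone gives $Q(D^i=y)\ge(c/4)\,p(y)\ge p(y)/4$. Repeated use of (4) shows that $Q$ is positive, so the score is admissible by Theorem 2. $\square$

We note two consequences. First, given the parents' data, fNML minimizes the worst-case logarithmic regret among all normalized local terms. Hence there is an admissible score whose local regret exceeds this optimum by at most $2\log(k+1)+\log44$.

Second, suppose that each variable has its own level of confidence, with $\alpha_{ju}=a_i$ at node $i$, and that the $a_i$ take $t$ distinct values. The average of the $t$ local terms is a symmetric score. Thus a factor $44\,t\,(k+1)^2$ suffices, whatever the values $a_i$ may be.

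The quadratic rate in Theorem 8 cannot be improved.

**Theorem 9.** *Let $k\ge1$, and let $c_0,\ldots,c_k>0$ with $c_k>(k+1)^{-2}$. There are $n$, $m$, and a symmetric score on binary variables that no admissible score dominates with weights $w(P)=c_{|P|}$ for $|P|\le k$.*

**Proof:** Choose $0<\epsilon<1$ such that $\gamma=(1-\epsilon)c_k(k+1)^2>1$. Put $\delta=\prod_{j<k}(1-\epsilon)c_j$, and choose $T$ such that $\delta\gamma^T>1$.

Build a tree of depth $T$ whose nodes are $k$-sets of integers. The root is $\{1,\ldots,k\}$. Each node $x$ of depth less than $T$ receives a new positive integer $h(x)$, not used before. Its children are the $k$ sets obtained by replacing one element of $x$ with $h(x)$. All nodes are distinct sets, because the newest element of a nonroot node identifies its parent. Write $e(x)=x\cup\{h(x)\}$.

Let $m$ exceed all the integers used, and call the number of ones in a column its *count*. We define a positive symmetric score that depends on the parents only through their set of counts.

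- If this set is $\{1,\ldots,j\}$ with $0\le j<k$, the new column has count $j+1$ with probability $1-\epsilon$.
- If it is a node $x$ of depth less than $T$, the new column has count $h(x)$ with probability $1-\epsilon$.
- The remaining probabilities are arbitrary and positive.

Suppose that a dominating admissible score exists for every $n$. The inequalities (4) are linear in $Q$, and they are permuted among themselves when the variables are permuted. By averaging, we may assume that the columns are exchangeable under $Q$. Since $\mathcal Y$ is finite, a diagonal argument gives an infinite exchangeable sequence of columns that satisfies (4).

By de Finetti's theorem, the counts are independent and identically distributed given a random distribution $\nu$. Write $\nu[x]=\prod_{v\in x}\nu(v)$. Summing (4) over columns with prescribed counts, we obtain

$$E\,\nu[\{1,\ldots,k\}]\ge\delta,\qquad E\,\nu[e(x)]\ge(1-\epsilon)\,c_k\,E\,\nu[x]. \tag{12}$$

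We claim that, for every distribution $\nu$ and every $1\le t\le T$,

$$\sum_{\mathrm{depth}(x)\le t}\nu[x]\ \ge\ (k+1)^2\sum_{\mathrm{depth}(x)<t}\nu[e(x)]. \tag{13}$$

For $k=1$, this is a case of the inequality of Motzkin and Straus (1965). Our proof adapts a counting argument familiar from cancellative hypergraphs, a subject begun by Bollobás (1974).

The $k$-subsets of $e(x)$ are $x$ and its children. Associate each node $f$ with $e(f)$ and with $e(\text{parent of }f)$, whenever these sets are defined. If the associated sets are $f\cup\{v\}$ and $f\cup\{v'\}$, divide the weight $\nu[f]$ between them in the proportion $\nu(v):\nu(v')$. If there is only one, give it the whole weight and read $\nu(v')$ as zero. If both proportions vanish, divide the weight arbitrarily.

A set $e=e(x)$ with $\nu[e]>0$ then receives from its $k+1$ subsets the total

$$\nu[e]\sum_{v\in e}\frac1{\nu(v)+\nu(v')},$$

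where $v'$ is the other element associated with $e\setminus\{v\}$. The elements $v'$ are the new integers of the children of $x$ and the element that was dropped when $x$ was formed. They are distinct and lie outside $e$. Hence the $k+1$ denominators sum to at most one. By the Cauchy–Schwarz inequality, the total is at least $(k+1)^2\nu[e]$. Summing over the nodes $x$ of depth less than $t$ proves (13).

Let $M_t$ be the expectation of the left side of (13), for $0\le t\le T$. By (12) and (13), $M_0\ge\delta$ and $M_t\ge\gamma M_{t-1}$, so that $M_T>1$. But the nodes are distinct $k$-sets, and so $M_T\le1$. This is a contradiction. $\square$

## 7 Discussion

Equation 2 does not by itself restrict a person to one effective sample size. It can accommodate arbitrary local assessments at a logarithmic loss of $\log\binom nk$ for a node with $k$ parents. This is the cost of naming the parent set, and it cannot be reduced. For symmetric scores, the optimal loss is $2\log(k+1)+O(1)$, whereas every BDe score loses $\Omega(2^k)$ against K2.

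The constructions give up parameter independence, and with it the closed form for $Q$. They also separate two objects that coincide under a Dirichlet prior. The score in Part 2 of Theorem 4 is modular, but it need not be the marginal likelihood of the prior in Part 3. Theorem 8 concerns only scores. Its distribution $Q$ deliberately repeats columns, and we do not claim for it the asymptotic expansion of Theorem 4.

Three questions remain open. The best constant in Theorem 8 lies between 1 and 44. The score in Theorem 9 was built for the purpose, so a smaller factor may be possible for K2 or fNML in particular. Finally, we do not know whether the optimal factors can be attained by a score that is as cheap to compute as BDe.
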